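# Tight and Exponential Lower Bounds for Anonymous One-to-One Translations of Social Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Social Logic Programming (SOLP) an agent can make a choice depend on the existence of a suitable group of other agents. Buccafurri and Caminiti proposed a polynomial translation of SOLP into non-disjunctive logic programs with aggregates, meant to put stable models in one-to-one correspondence with social models. Their translation is *anonymous*: it preserves the symmetries of its input. It does not agree with their semantics of nested conditions, and we study how large a correct anonymous one-to-one translation into the same language must be.

We consider one positive condition, which asks for $h$ out of $n$ agents who jointly have $m$ skills. For some $m=O(n)$ and $h\approx n/2$, ground size $1.889^n$ is necessary, while a blow-up of $O(n2^n)$ suffices for every ground input. If $2\le h\le\frac12\log_3 n$ and $m\ge n$, or if $2\le h\le n/3$ and $m\ge2^n$, the least size is $\Theta(hm\binom nh)$, which is the cost of listing all groups. The lower bounds hold for large $n$, allow arbitrary auxiliary atoms and unstratified negation, and use no complexity assumption.

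## 1 Introduction

People often commit to a plan only if the right companions can be found. It is usually not enough that each required ability is present somewhere in the community: the abilities have to meet in one group of limited size. The language SOLP (Buccafurri and Caminiti 2008) expresses such requirements by nesting *social conditions*. We introduce our question through an example, which is also the subject of all our lower bounds.

**Example 1 (Expedition).** Each of the agents $1,\dots,n$ may offer any of the skills $e^1,\dots,e^m$. An organizer, agent $0$, has $h$ seats, where $1\le h\le n$. She is willing to go if some $h$ agents jointly offer all the skills. Table 1 shows the programs. They contain no negation and have total length $O(nm)$.

*Table 1. The collection $C(n,m,h)$.*

| Program | Rules |
|---|---|
| $\mathcal P_0$ | $okay(go)\leftarrow[h,h]\{here,\ [1,1]\{e^1\},\dots,[1,1]\{e^m\}\}$ |
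| $\mathcal P_a$ ($1\le a\le n$) | $here\leftarrow$, and $okay(e)\leftarrow$ for every skill $e$ |

The central construction of Buccafurri and Caminiti translates such a collection into one non-disjunctive program with aggregates. The translation has polynomial size. It is anonymous, in the sense that interchangeable agents and interchangeable atoms remain interchangeable in its output. Their Theorem 2 states that its stable models correspond one-to-one to the social models.

That theorem fails on Example 1, as we explain in Section 3, so one would like to repair the construction. A safe repair lists all groups of $h$ agents and checks every skill for each group, at a cost of $O(hm\binom nh)$. Since the target language can guess, count and recurse, one might expect to do much better.

Let $\mathrm{cost}(n,m,h)$ be the least size of a ground, anonymous, one-to-one translation of $C(n,m,h)$ into that language. We prove the following for large $n$.

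1. **The safe repair is optimal up to an absolute constant** when $2\le h\le\frac12\log_3n$ and $m\ge n$, and also when $2\le h\le n/3$ and $m\ge2^n$.
2. **The exponent of $\binom nh$ is optimal with polynomially many skills.** For every $\varepsilon>0$ there is $c$ such that $\mathrm{cost}(n,m,h)\ge\binom nh^{1-\varepsilon}$ whenever $c\le h\le n/c$ and $m\ge n(n/h)^c$.
3. **Linearly many skills force size $1.889^n$** when $h=2\lfloor n/4\rfloor$.

The proofs start from the fact that a unique stable model inherits every symmetry of the social model it represents. If the translation is small, each of its parts is tied to few agents and few skills. We can then assemble pieces of symmetric copies of one stable model into a new stable model, in which the organizer goes although no suitable group exists. Most of the work lies in doing this with little loss in the parameters.

Section 2 recalls SOLP. Section 3 defines translations and gives the upper bounds. Section 4 shows how to assemble stable models, and Section 5 encodes linear equations in Example 1. The lower bounds are in Section 6. Sections 7 and 8 cover earlier work and open questions. The most technical proof is deferred to Appendix A, which is followed by a list of symbols.

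## 2 Syntax and Semantics of SOLP Programs

All programs are ground. A *SOLP collection* $C$ is a family of programs $\mathcal P_a$ indexed by agents, and $\|C\|$ is its length. A rule has head $q$ or $okay(q)$, where $q$ is an atom. Its body consists of literals, social conditions (SCs) and negated SCs.

A well-formed SC has the form $[c]\{Q\}$ or $[l,u]\{Q,s_1,\dots,s_r\}$. Here $c$ is an agent, $Q$ is a non-empty set of literals, $l\le u$ are integers, and the $s_i$ are SCs whose upper bounds do not exceed $u$.

A *social interpretation* $M$ is a set of *labelled atoms* $q_a$. The atom $q$ is true for agent $a$ if $q_a\in M$.

**Definition 1** (Buccafurri and Caminiti 2008, Definition 8). Let $D$ be a set of agents. An SC occurring in $\mathcal P_a$ is *true in $D$* in the following cases.

1. $[c]\{Q\}$ is true in $D$ if $c\in D$ and $Q$ is true for $c$.
2. $[l,u]\{Q,s_1,\dots,s_r\}$ is true in $D$ if there is $D'\subseteq D\setminus\{a\}$ with $l\le|D'|\le u$ such that $Q$ is true for every agent of $D'$ and every $s_i$ is true in $D'$.

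An outermost SC is evaluated in the set of all agents.

The original clause 2 asks that $s_i$ be true in some subset of $D'$. This is equivalent, because truth is preserved when the set grows. The original also presupposes $a\in D$, which we omit because its recursive clause does not maintain it.

**Definition 2** (Buccafurri and Caminiti 2008, Definitions 5 and 9). Replace every rule $okay(q)\leftarrow body$ by $q\leftarrow q,body$. Then $M$ is a *social model* if, for all $q$ and $a$, the following are equivalent:

- (i) $q_a\in M$;
- (ii) some rule of $\mathcal P_a$ with head $q$ has a true body;
- (iii) some rule of $\mathcal P_a$ with head $q$ has a true body once its SCs are deleted.

For Example 1, put $Ag=\{1,\dots,n\}$ and let $Sk$ be the set of skills. A *table* is a set $E\subseteq Ag\times Sk$, and $a$ *has* $e$ if $(a,e)\in E$. A *team* is a set of $h$ agents who jointly have every skill. Let
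$$M_E=\{here_a\mid a\in Ag\}\cup\{e_a\mid(a,e)\in E\}.$$

**Proposition 1.** The social models of $C(n,m,h)$ are the sets $M_E$ for all tables $E$, and the sets $M_E\cup\{go_0\}$ for the tables $E$ that have a team.

*Proof.* Definition 2 forces every $here_a$ and leaves every $e_a$ free. It allows $go_0$, without forcing it, exactly when the SC is true. By Definition 1 this means that a team exists. ∎

## 3 Translation to Logic Programming with Aggregates

We describe the target language generously, which only strengthens the lower bounds.

**Definition 3.** A *test* is an atom or a *compound test* $f\{(w_1,\psi_1),\dots,(w_r,\psi_r)\}$. Here the braces denote a multiset, the $\psi_i$ are tests, the $w_i$ are weights, and $f$ is any property of multisets of weights. The compound test is true if the weights of its true members have property $f$.

A *program* $\Pi$ is a finite set of rules, each with an atom as head and with atoms and compound tests in its body. The *reduct* of $\Pi$ by a set $X$ of atoms deletes the rules whose body has a compound test false in $X$, and deletes the compound tests from the other rules. The set $X$ is a *stable model* if it is the least model of the reduct. The *size* $\|\Pi\|$ is the number of occurrences of atoms, compound tests and rules.

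Negative literals and ground aggregate literals can be written as compound tests of linear size. The reduct is that of Dell'Armi et al. (2003). Hence Definition 3 includes the ground programs of the target language of Buccafurri and Caminiti. A constraint $\leftarrow body$ abbreviates $fail\leftarrow not\ fail,\ body$.

**Definition 4.** A program $\Pi$ is a *one-to-one translation* of $C$ if restriction to the labelled atoms of $C$ is a bijection from the stable models of $\Pi$ to the social models of $C$.

A *symmetry* of $C$ is a renaming of agents and atoms that maps $C$ to itself. The translation is *anonymous* if the action of every symmetry on labelled atoms extends to a permutation of the atoms of $\Pi$ that maps $\Pi$ to itself. The order within programs, bodies and braces is ignored.

The symmetries of $C(n,m,h)$ include all permutations of $Ag$ and of $Sk$.

**Example 2.** The ground instance of the translation of Buccafurri and Caminiti preserves all symmetries. Its auxiliary atoms are indexed by agents, atoms and SCs, and agent numbers are only counted or tested for inequality.

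However, it evaluates nested conditions in the whole community rather than in the chosen group. For the outer condition $s$ of Table 1, with nested conditions $s_1,\dots,s_m$, their Definition 13 gives
$$g(s)(a)\leftarrow here_a,\rho(s_1),\dots,\rho(s_m)\quad(a\in Ag),\qquad \rho(s)\leftarrow h\le\#\mathrm{count}\{K:g(s)(K)\}\le h .$$
The count is always $0$ or $n$. If $h<n$, then $\rho(s)$ is never derived, and every social model containing $go_0$ is lost.

A correct translation can be obtained by tabulating groups.

**Theorem 1.** Let $C$ be a ground collection of $n$ programs whose upper bounds are at most $h$, where $h\ge1$. Then $C$ has an anonymous one-to-one translation of size $O\big(h\sum_{i\le h}\binom ni\,\|C\|\big)$, which is $O(n2^n\|C\|)$. Moreover, $\mathrm{cost}(n,m,h)=O(hm\binom nh)$.

*Proof.* For each atom $q$ of $\mathcal P_a$, guess $q_a$ by the rules $q_a\leftarrow not\ q'_a$ and $q'_a\leftarrow not\ q_a$. Write $Q_c$ for the literals of $Q$ labelled with $c$. For each SC $s$ at any depth of $\mathcal P_a$, and each set $D$ of at most $h$ agents other than $a$, add the following rules.

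- If $s=[c]\{Q\}$ and $c\in D$, add $t(a,s,D)\leftarrow Q_c$.
- If $s=[l,u]\{Q,s_1,\dots,s_r\}$, add $t(a,s,D)\leftarrow t(a,s,D\setminus\{c\})$ for each $c\in D$. If $l\le|D|\le u$, also add $t(a,s,D)\leftarrow(Q_c)_{c\in D},\,t(a,s_1,D),\dots,t(a,s_r,D)$.

By induction on $s$ and $|D|$, the atom $t(a,s,D)$ is derived exactly when $s$ is true in $D$. For an outermost $s$, add $\rho(a,s)\leftarrow Q_c$ in the first case, and all rules $\rho(a,s)\leftarrow t(a,s,D)$ in the second.

Two copies of the rules of $C$, with fresh heads, now compute conditions (ii) and (iii) of Definition 2. Constraints require both to agree with (i). Apart from the guess and the constraints, the program is acyclic. So a guess extends to one stable model if it is a social model, and to none otherwise.

Each pair $(s,D)$ contributes size $O(h|Q|+r)$. A symmetry acts on the new atoms through their arguments, so the translation is anonymous.

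For $C(n,m,h)$, keep the facts $here_a$ and guess the atoms $e_a$ and $go_0$. For each set $D$ of exactly $h$ agents, add
$$has(D,e)\leftarrow e_a\quad(a\in D,\ e\in Sk),\qquad \rho\leftarrow has(D,e^1),\dots,has(D,e^m).$$
Finally add $\leftarrow go_0,\,not\ \rho$. ∎

Both requirements of Definition 4 matter for the lower bounds. If several stable models may represent one social model, an anonymous program of size $O(nm)$ can guess the team. If anonymity is dropped, any circuit for Set Cover yields a one-to-one translation. A superpolynomial lower bound would then prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

## 4 Stable Models and Symmetries

In this section $n,m\ge10$, and $\Pi$ is an anonymous one-to-one translation of $C(n,m,h)$. We write $\mathrm{Alt}(\Omega)$ for the group of even permutations of $\Omega$, and put $\Gamma=\mathrm{Alt}(Ag)\times\mathrm{Alt}(Sk)$.

We first express stability by local equations, using the familiar device of derivation levels. The *nodes* of $\Pi$ are its atoms, compound tests and rules. Each node has a multiset of *inputs*. A *solution* assigns to each node a value in $\mathbb N\cup\{\infty\}$, subject to the following equations.

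- The inputs of a compound test are its members, with their weights. Its value is $0$ if the weights of the inputs of finite value have property $f$, and $\infty$ otherwise.
- The inputs of a rule are the elements of its body. Its value is the maximum of their values, or $0$ if there are none.
- The inputs of an atom are the rules with that head. Its value is one plus the minimum of their values, or $\infty$ if there are none.

Each equation depends only on the multiset of pairs (weight, value) of the inputs. A *link* is a pair $(v,u)$ where $u$ is an input of $v$, and $v,u$ are its *ends*. There are at most $\|\Pi\|$ nodes and at most $\|\Pi\|$ links.

**Lemma 1.** The map sending a solution to its set of atoms of finite value is a bijection onto the stable models.

*Proof.* Let $x$ be a solution and $X$ its set of atoms of finite value. By induction on tests, a test has finite value exactly when it is true in $X$. So a rule has value at most $j$ exactly when it survives in the reduct by $X$ and its body atoms have value at most $j$.

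By induction on $j$, an atom has value at most $j$ exactly when the reduct derives it within $j$ steps. Hence $X$ is stable and determines $x$. Conversely, for a stable model, the values just described satisfy the equations. ∎

A symmetry may have several extensions to $\Pi$, and we remove this ambiguity as follows. The extensions of the elements of $\Gamma$ form a group $\tilde\Gamma$. Those that fix all labelled atoms form a normal subgroup $Z$, with $\tilde\Gamma/Z\cong\Gamma$. Since $\Pi$ is one-to-one, $Z$ fixes every stable model, and hence every solution.

Merge each $Z$-orbit of nodes into one node, whose inputs are the orbits of the inputs of a representative, counted with multiplicity. This preserves the solutions and the labelled atoms, and does not increase the number of nodes or links. From now on we use the merged nodes. The group $\Gamma$ acts on them, and it acts on solutions by $(gx)(v)=x(g^{-1}v)$.

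**Definition 5.** Let $o$ be a node or a link, and let $\Omega$ be $Ag$ or $Sk$. Consider the sets $\Delta\subseteq\Omega$ with $|\Delta|<|\Omega|/2$ such that $\mathrm{Alt}(\Omega\setminus\Delta)$ fixes $o$. Let $sp_\Omega(o)$ be the least of them, or $\Omega$ if there is none. The *support* of $o$ is $sp(o)=sp_{Ag}(o)\cup sp_{Sk}(o)$.

A least set exists because these sets are closed under intersection. Indeed, the alternating groups on two overlapping sets of size at least three generate the alternating group on their union.

Three properties follow directly from the definition:

- $sp(go)=g\,sp(o)$ for $g\in\Gamma$.
- An element of $\Gamma$ that fixes $sp(o)$ pointwise fixes $o$.
- The support of a link contains the supports of its ends.

The next lemma is Theorem 5.2A of Dixon and Mortimer (1996), applied to the stabilizer of $o$. The theorem is also stated as Lemma 2.8 of Braun and Pokutta (2012).

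**Lemma 2.** Let $|\Omega|=\omega\ge10$ and $1\le r\le\omega/2$. If the $\mathrm{Alt}(\Omega)$-orbit of $o$ has fewer than $\binom\omega r$ elements and fewer than $\frac12\binom\omega{\lfloor\omega/2\rfloor}$ elements, then $|sp_\Omega(o)|<r$.

For large $\omega$ and $r\le\omega/3$, the second hypothesis follows from the first.

For a group $G\le\Gamma$, let $G_{(\Delta)}$ be the subgroup that fixes $\Delta$ pointwise.

**Definition 6.** Let $U\le G\le\Gamma$. A family of elements $g_\Delta\in G$, indexed by the supports of nodes and links, is *coherent* if:

- **(C1)** $g_{\gamma\Delta}=g_\Delta$ for all $\gamma\in G$;
- **(C2)** $g_{\Delta'}\in G_{(\Delta)}\,g_\Delta\,U$ whenever $\Delta'$ is the support of a link and $\Delta$ is the support of one of its ends.

The labelled atom $e_a$ has support $\{a,e\}$, so the following statement makes sense.

**Lemma 3.** Let $E$ be a table that has a team and is fixed by $U$. If $(g_\Delta)$ is coherent, then the table
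$$E^*=\{(a,e)\mid(a,e)\in g_{\{a,e\}}E\}$$
has a team.

*Proof.* Exactly one solution $x$ represents $M_E\cup\{go_0\}$, so $U$ fixes $x$. Define
$$y(v)=(g_{sp(v)}x)(v).$$
We show that $y$ is a solution.

Fix a node $v$, and put $\Delta=sp(v)$ and $z=g_\Delta x$. Then $z$ is a solution and $y(v)=z(v)$. The group $G_{(\Delta)}$ fixes $v$. It therefore permutes the inputs of $v$, preserving weights and multiplicities. Let $O$ be one orbit of inputs. By (C1), the supports of all links $(v,u)$ with $u\in O$ receive the same element $g'$.

Apply (C2) to the end $u$. The solution $g'x$ is the image of $g_{sp(u)}x$ under an element that fixes $u$, so $y(u)=(g'x)(u)$.

Apply (C2) to the end $v$. This gives $g'x=\gamma z$ for some $\gamma\in G_{(\Delta)}$. Hence $y(u)=z(\gamma^{-1}u)$ for all $u\in O$.

Since $\gamma$ permutes $O$, the assignments $y$ and $z$ give the same multiset of weights and values on $O$. This holds for every orbit, so $y$ satisfies the equation of $v$.

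By Lemma 1, $y$ defines a stable model. It contains $go_0$, which $\Gamma$ fixes, and it contains $e_a$ exactly when $(a,e)\in E^*$. Proposition 1 shows that $E^*$ has a team. ∎

## 5 Representing Linear Equations with SOLP Programs

We now build the tables to which Lemma 3 will be applied. Let $p$ be an odd prime and $V$ a finite vector space over $\mathbb F_p$. An unknown ranging over $V$ is represented by the choice of $k$ agents from a set $B$.

**Definition 7.** A *gadget* consists of a set $B$, an integer $k$, a permutation group $H$ on $B$, a homomorphism $\phi$ from $H$ onto $V$, and a map $\nu$ from the $k$-subsets of $B$ onto $V$. For each non-zero linear form $\alpha$ on $V$, it also has a family of subsets of $B$ called *$\alpha$-cells*. We use two gadgets.

- The *regular gadget* has $B=V$ and $k=1$. The group $H$ consists of the translations, $\phi$ gives the translation vector, and $\nu(\{z\})=z$. The $\alpha$-cells are the $p$ fibres of $\alpha$.
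- The *tetrahedral gadget* has $V=\mathbb F_3$, $|B|=4$, $k=2$ and $H=\mathrm{Alt}(B)$. Number the three partitions of $B$ into two pairs by $\mathbb F_3$, and let $\nu(T)$ be the number of $\{T,B\setminus T\}$. Each $\eta\in H$ shifts these numbers by a constant $\phi(\eta)$. The $\alpha$-cells are the six pairs.

Both gadgets have the following properties.

- **(G1)** $\nu(\eta T)=\nu(T)+\phi(\eta)$, and $H$ permutes the $\alpha$-cells.
- **(G2)** Each $k$-subset $T$ lies in exactly one $\alpha$-cell, and $\alpha(\nu(T))$ depends only on that cell. We call it the *value* of the cell.
- **(G3)** The pointwise stabilizer of fewer than $k$ points is mapped onto $V$ by $\phi$.
- **(G4)** $H$ is generated by elements of odd order.

In the tetrahedral gadget, (G3) holds because a 3-cycle fixing a given point rotates the three partitions. Thus half of the agents of this gadget must be fixed before its value is determined.

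Let $A:V^N\to\mathbb F_p^t$ be linear. Write $(Az)_i=\sum_j\alpha_{ij}(z_j)$ and $J_i=\{j\mid\alpha_{ij}\ne0\}$. Put $h=kN$, and choose disjoint copies $B_1,\dots,B_N$ of $B$ inside $Ag$, called *blocks*.

**Definition 8.** For $b\in\mathbb F_p^t$, the table $E_b$ uses the following skills, whose names do not depend on $b$.

1. There is a *guard skill* $(j,T)$ for each block $B_j$ and each $(k-1)$-subset $T$ of $B_j$. Exactly the agents of $B_j\setminus T$ have it.
2. There is a *skill of equation $i$* for each tuple $(C_j)_{j\in J_i}$, where $C_j$ is an $\alpha_{ij}$-cell of $B_j$. If the values of the cells add up to $b_i$, every agent has it. Otherwise exactly the agents of $\bigcup_{j\in J_i}(B_j\setminus C_j)$ have it.
3. Every agent has all remaining skills.

The definition needs enough agents and skills, which we check at each use.

The group $H^N$ acts on the blocks and on the names of the skills, fixing the remaining agents and skills. By (G4), both actions are by even permutations. For $g,g'\in H^N$, let $\langle g,g'\rangle\in\Gamma$ act as $g$ on agents and as $g'$ on skills. We apply $\phi$ coordinatewise and put
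$$U=\{\langle g,g\rangle\mid A\phi(g)=0\}.$$

**Lemma 4.** We have $\langle g,g\rangle E_b=E_{b+A\phi(g)}$. The table $E_b$ has a team if and only if $Az=b$ is solvable. In particular, $E_0$ has a team and is fixed by $U$.

*Proof.* By (G1) and (G2), $g$ adds $(A\phi(g))_i$ to the sum of the values in a skill of equation $i$. This gives the first claim.

A set of $h=kN$ agents has all guard skills exactly when it meets every block in at least $k$ agents. It is then a union of $k$-subsets $T_j\subseteq B_j$. Such a union lacks the skill $(C_j)_{j\in J_i}$ of equation $i$ exactly when $T_j\subseteq C_j$ for all $j\in J_i$ and the values do not add up to $b_i$. By (G2), it is a team exactly when $A(\nu(T_1),\dots,\nu(T_N))=b$. Since $\nu$ is onto, the second claim follows. ∎

## 6 Complexity Results

We begin with the cases in which listing all groups is optimal.

**Theorem 2.** Let $n$ be sufficiently large and $h\ge2$. Suppose that either

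- **(a)** $h\le\frac12\log_3n$ and $m\ge n$; or
- **(b)** $m\ge2^n$, and $h\le n/3$ or $h$ is an even number at most $n/2$.

Then $\mathrm{cost}(n,m,h)\ge mL$, where $L=\min\big\{h\binom nh,\ \frac12\binom n{\lfloor n/2\rfloor}\big\}$.

*Proof. (1. The equations.)* Put $t=h+2$ in case (a) and $t=2$ in case (b). Let $V$ be the space of vectors in $\mathbb F_3^t$ with coordinate sum zero. Use the regular gadget if $h\le n/3$. Otherwise $V\cong\mathbb F_3$, and we use the tetrahedral gadget.

Let $N=h/k$ and $A(z_1,\dots,z_N)=z_1+\dots+z_N$. Write $\delta_i$ for the $i$-th unit vector. Since $\delta_1\notin V$, the table $E_{\delta_1}$ has no team.

In case (a) the construction uses $h3^{h+1}\le n$ agents and $h+(h+2)3^h\le m$ skills. In case (b) it uses either $3h$ agents and $h+2\cdot3^h$ skills, or $2h$ agents and $2h+2\cdot6^{h/2}$ skills. These numbers are at most $n$ and $m$ respectively.

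*(2. The supports.)* Suppose that $\Pi$ is an anonymous one-to-one translation with $\|\Pi\|<mL$. In case (a),
$$\binom mt=\binom mh\frac{(m-h)(m-h-1)}{(h+1)(h+2)}\ge hm\binom nh\ge mL .$$
In case (b), $m-1\ge2L$ gives $\binom mt\ge mL$ as well. By Lemma 2, every support contains fewer than $t$ skills.

We also need the following fact.

> $(*)$ Suppose that the support of a link contains a skill, and that its set $D$ of agents has at least $h$ elements. Then the set of agents in the support of each end is $\emptyset$ or $D$.

To prove it, note that the set of skills in the support has at least $m$ images under $\mathrm{Alt}(Sk)$ and is unchanged by $\mathrm{Alt}(Ag)$. There are fewer than $mL$ links, so the $\mathrm{Alt}(Ag)$-orbit of this link has fewer than $L$ elements. Lemma 2 with $r=\lfloor n/2\rfloor$ gives $|D|<n/2$.

If the agents of an end formed a set $D_0$ with $\emptyset\ne D_0\subsetneq D$, the pair $(D_0,D)$ would have
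$$\binom n{|D|}\binom{|D|}{|D_0|}\ge h\binom nh\ge L$$
images under $\mathrm{Alt}(Ag)$. The link would have at least as many, a contradiction.

*(3. A coherent family.)* Let $G$ consist of all $\langle g,g'\rangle$ with $g,g'\in H^N$. For each $i\le t$, choose $\mu_i\in H^N$ that is trivial outside the first block and has $\phi$-value $\delta_1-\delta_i$ there. Take $\mu_1=1$.

For a support $\Delta$, let $i(\Delta)$ be the least $i$ such that $\Delta$ contains no skill of equation $i$. It exists because $\Delta$ has fewer than $t$ skills. Define
$$g_\Delta=\begin{cases}\langle\mu_{i(\Delta)},\mu_{i(\Delta)}\rangle&\text{if $\Delta$ contains fewer than $h$ agents,}\\ \langle1,\mu_{i(\Delta)}\rangle&\text{otherwise.}\end{cases}$$
Condition (C1) holds because $G$ preserves the number of agents in $\Delta$ and the equation of each skill.

For (C2), let $\Delta'$ be the support of a link and $\Delta$ that of one end. Put $i=i(\Delta)$ and $i'=i(\Delta')$. We use one more fact.

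> $(**)$ If $i\ne i'$, an element of $H^N$ that is trivial outside one block, and has $\phi$-value $\delta_i-\delta_{i'}$ there, fixes every skill of $\Delta$.

Indeed, $\Delta$ contains no skill of equation $i$ or $i'$. In the regular gadget, translation by $\delta_i-\delta_{i'}$ fixes all other skills. In the tetrahedral gadget, $\Delta'$ has at most one skill, so $i\ne i'$ implies that $\Delta$ has none.

There are three cases.

- *$\Delta'$ has fewer than $h$ agents.* If $i=i'$, then $g_\Delta=g_{\Delta'}$. Otherwise take a block containing fewer than $k$ agents of $\Delta$. By (G3) there is $\gamma\in H^N$, trivial outside this block, that fixes these agents and has $\phi$-value $\delta_i-\delta_{i'}$ there. By $(**)$, $\langle\gamma,\gamma\rangle\in G_{(\Delta)}$. Since $A\phi(\gamma\mu_i)=A\phi(\mu_{i'})$, we get $g_{\Delta'}\in\langle\gamma,\gamma\rangle g_\Delta U$.
- *$\Delta'$ has no skill.* Then $g_\Delta=g_{\Delta'}=1$.
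- *$\Delta'$ has a skill and at least $h$ agents.* The element $g_{\Delta'}g_\Delta^{-1}$ acts on skills as $\mu_{i'}\mu_i^{-1}$. This fixes the skills of $\Delta$, trivially if $i=i'$ and by $(**)$ otherwise. By $(*)$, either $\Delta$ has no agents, or it has at least $h$ agents and $g_{\Delta'}g_\Delta^{-1}$ acts trivially on agents. Hence $g_{\Delta'}g_\Delta^{-1}\in G_{(\Delta)}$.

*(4. The contradiction.)* Apply Lemma 3 to $E_0$. Since $h\ge2$, Lemma 4 gives $g_{\{a,e\}}E_0=E_{\delta_1-\delta_i}$, where $e$ is not a skill of equation $i$. The same agents have $e$ in this table as in $E_{\delta_1}$. So $E^*=E_{\delta_1}$, which has no team. ∎

Case (b) uses exponentially many skills. To manage with few, we need short equations that are inconsistent, but look consistent on a large fraction of the unknowns. From now on $V=\mathbb F_p$.

**Lemma 5.** For every odd prime $p$ and $0<\varepsilon<\frac12$ there is $d\ge1$ such that the following holds for all large $N$. Put $W=(1-\frac1p-\varepsilon)N$. There are an unsolvable system $Az=b$ over $\mathbb F_p$, with $N$ unknowns and at most $N$ equations, and vectors $z_S\in\mathbb F_p^N$ for all $S\subseteq\{1,\dots,N\}$ with $|S|\le W$, such that:

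1. $|J_i|\le d$ for every $i$;
2. $(Az_S)_i=b_i$ whenever $J_i\subseteq S$;
3. if $S\subseteq S'$, then $Az_{S'}=A(w+z_S)$ for some $w$ that vanishes on $S$.

*Proof.* See Appendix A. ∎

**Theorem 3.** For every odd prime $p$ and $0<\varepsilon<\frac12$ there is an integer $c$ with the following property. Let $h\ge c$ and $m\ge n(n/h)^c$. Suppose that either $h\le n/p$, or $p=3$ and $h$ is an even number at most $n/2$. Then
$$\mathrm{cost}(n,m,h)\ge\binom nr,\qquad\text{where } r=\Big\lfloor\Big(1-\frac1p-\varepsilon\Big)h\Big\rfloor .$$

*Proof. (1. The equations.)* Use the regular gadget if $h\le n/p$, and the tetrahedral gadget otherwise. Apply Lemma 5 with $N=h/k$ and with $\varepsilon/2$ in place of $\varepsilon$. We take $c\ge12d/\varepsilon$, and large enough for all statements that need large $N$ or $n$.

The blocks contain $ph$ or $2h$ agents respectively, which is at most $n$. Definition 8 uses at most $4N+N\max(p,6)^d$ skills. For large $c$ this is at most $2^cn\le m$.

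*(2. The supports.)* Suppose that $\Pi$ is an anonymous one-to-one translation with $\|\Pi\|<\binom nr$. Since $1\le r\le n/3$, Lemma 2 shows that every support has fewer than $r$ agents.

Put $r'=\lceil3h/c\rceil$, so that $r'\le h\le m/3$. As $n/h\ge2$,
$$\binom m{r'}\ge\Big(\frac mn\Big)^{r'}\ge\Big(\frac nh\Big)^{3h}\ge\Big(\frac{3n}h\Big)^h\ge\binom nh\ge\binom nr .$$
By Lemma 2, every support has fewer than $r'$ skills, and hence fewer than $3h/c$.

For a support $\Delta$, let $S(\Delta)$ be the set of $j$ such that $B_j$ contains at least $k$ agents of $\Delta$ or is mentioned in the name of a skill of $\Delta$. A skill mentions at most $d$ blocks, so
$$|S(\Delta)|\le\frac rk+\frac{3dh}c\le\Big(1-\frac1p-\varepsilon\Big)N+\frac{6dN}c\le\Big(1-\frac1p-\frac\varepsilon2\Big)N .$$
Thus $z_{S(\Delta)}$ is defined.

*(3. A coherent family.)* Let $G=\{\langle g,g\rangle\mid g\in H^N\}$, which we identify with $H^N$. Choose $g_\Delta$, depending only on $S(\Delta)$, with $\phi(g_\Delta)=z_{S(\Delta)}$. Condition (C1) holds because $G$ preserves $S(\Delta)$.

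Let $\Delta\subseteq\Delta'$ be supports. Then $S(\Delta)\subseteq S(\Delta')$, and Lemma 5(3) provides a vector $w$ that vanishes on $S(\Delta)$. Each block outside $S(\Delta)$ contains fewer than $k$ agents of $\Delta$ and is mentioned by no skill of $\Delta$. By (G3) there is therefore $\gamma\in G_{(\Delta)}$, trivial on the blocks of $S(\Delta)$, with $\phi(\gamma)=w$. Now $A\phi(g_{\Delta'})=A\phi(\gamma g_\Delta)$, so $g_{\Delta'}\in\gamma g_\Delta U$. This proves (C2).

*(4. The contradiction.)* Apply Lemma 3 to $E_0$. We have $g_{\{a,e\}}E_0=E_{Az_S}$ with $S=S(\{a,e\})$. If $e$ is a skill of equation $i$, then $J_i\subseteq S$, so $(Az_S)_i=b_i$. For any other skill, the agents who have it do not depend on the right-hand side. Hence $E^*=E_b$, which has no team. ∎

The results announced in the introduction follow.

**Corollary 1.** The following hold for sufficiently large $n$.

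1. We have $\mathrm{cost}(n,m,h)=\Theta(hm\binom nh)$, with absolute constants, if $2\le h\le\frac12\log_3n$ and $m\ge n$, or if $2\le h\le n/3$ and $m\ge2^n$.
2. For every $\varepsilon>0$ there is $c$ such that $\mathrm{cost}(n,m,h)\ge\binom nh^{1-\varepsilon}$ whenever $c\le h\le n/c$ and $m\ge n(n/h)^c$.
3. There is a constant $c_0$ such that $\mathrm{cost}(n,c_0n,2\lfloor n/4\rfloor)\ge1.889^n$.
4. Every anonymous one-to-one translation of $C=C(n,2^n,2\lfloor n/4\rfloor)$ has size $\Omega(2^nn^{-3/2}\|C\|)$. Hence the general bound of Theorem 1 cannot be improved to $O((2-\varepsilon)^n\|C\|)$ for any $\varepsilon>0$.

*Proof.* For item 1, combine Theorems 1 and 2, noting that $L=h\binom nh$ when $h\le n/3$.

For item 2, we may assume $\varepsilon<1$. Apply Theorem 3 with a prime $p>3/\varepsilon$ and with $\varepsilon/3$, and enlarge $c$ so that $c\ge p$. Then $r\ge(1-\varepsilon)h$. Since $\binom nj^{1/j}$ is non-increasing in $j$, we have $\binom nr\ge\binom nh^{r/h}$.

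For item 3, apply Theorem 3 with $p=3$ and a small $\varepsilon$. Here $n/h\le3$, so $c_0=3^c$ suffices, and $r=(\frac13-\frac\varepsilon2)n-O(1)$. By Stirling's formula, $\binom nr^{1/n}$ has a limit, and this limit tends to $3/2^{2/3}=1.8898\ldots$ as $\varepsilon\to0$.

Item 4 is Theorem 2(b), with $L=\Theta(2^n/\sqrt n)$ and $\|C\|=\Theta(nm)$. ∎

## 7 Related Work

**Translations of Logic Programs.** SOLP and the guess-and-check pattern used in Theorem 1 come from Buccafurri and Caminiti (2008), who give no lower bound on the size of translations. Known non-translatability results rest on other kinds of hypotheses. Lifschitz and Razborov (2006) exclude new atoms and use a complexity assumption. Shen and Zhao (2014) obtain an unconditional bound, again without new atoms. Janhunen (2006) requires modularity. Our bounds allow new atoms and non-modular translations, and require anonymity and one-to-one correspondence instead.

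**Symmetric Computation.** The use of small orbits to obtain small supports goes back at least to Yannakakis (1991). Anderson and Dawar (2017) developed it for threshold circuits. Exponential bounds are known for symmetric circuits (Dawar and Wilsenach 2020) and symmetric linear programs (Atserias et al. 2021). They have the form $2^{\Omega(n)}$ and do not cover Boolean guessing. Our merging step parallels the treatment of weakly symmetric extensions by Braun and Pokutta (2012).

A threshold circuit for Set Cover that is symmetric under permutations of sets and of elements yields an anonymous one-to-one translation of proportional size. Corollary 1 therefore also bounds the number of wires of such circuits. We know of no earlier bound with base $1.889$, or tight up to an absolute constant, even for this deterministic case.

**Implicit Definability and Linear Equations.** Kolaitis (1990) related unique witnesses in logic to unambiguous computation, and Dawar et al. (1995) studied their limits on unordered structures. The principle that a unique witness inherits the automorphisms of its input comes from this line of work. Lemma 3 is a quantitative form of it for stable models.

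The encoding of linear equations in symmetric structures is due to Cai et al. (1992). The tables in Theorem 2(a) are a ternary variant of the construction over complete bipartite graphs with which Göbel et al. (2024) determine the Weisfeiler–Leman dimension of counting dominating sets. Lemma 5 follows the expansion method for Tseitin systems (Urquhart 1987). Beck and Impagliazzo (2013) used large fields to approach full width in resolution. The ingredients specific to our bounds are the tetrahedral gadget, which gives the base $1.889$, and the independent action on agents and skills, which gives the factor $h$ in Theorem 2.

## 8 Conclusions and Future Work

Under the published semantics, a single positive nested condition rules out every polynomial-size, anonymous, one-to-one translation into non-disjunctive programs with aggregates. In the ranges of Corollary 1(1), listing all groups is optimal up to a constant factor.

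The bounds concern Definition 1, in which a group is chosen. They do not apply if SOLP is redefined so that a condition counts all agents who satisfy it.

We have not determined the optimal base for collections of polynomial length. It lies between $3/2^{2/3}$ and $2$, and our example with a blow-up of base $2$ has exponential length. The size of anonymous one-to-one translations into disjunctive programs also remains open.

## Appendix A

**Proof of Lemma 5.** Write $|y|$ for the number of non-zero coordinates of a vector $y$. Put $t=\lfloor\varepsilon^2N/(9\ln p)\rfloor$, so that $3<t\le N$ for large $N$. Call a row vector $y\in\mathbb F_p^t$ *balanced* if no field element occurs in more than $2t/3$ of its coordinates.

*(1. The matrix.)* We construct a $t\times N$ matrix $A$ such that:

- (A1) every column has sum zero;
- (A2) every row has at most $d$ non-zero entries;
- (A3) $|yA|>W$ for every balanced $y$.

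Let $\zeta$ be a primitive complex $p$-th root of unity. For a probability distribution $\pi$ on $\mathbb F_p$, put $\hat\pi(c)=\sum_x\pi(x)\zeta^{cx}$. If all masses of $\pi$ are at most $2/3$ and $c\ne0$, then $|\hat\pi(c)|<1$. By compactness these absolute values are at most some $\lambda<1$ that depends only on $p$. Fix a multiple $\ell$ of $p$ with $\lambda^\ell\le\varepsilon/3$.

For each column, draw $\ell$ row indices uniformly and independently, and add up the corresponding unit vectors. Since $p$ divides $\ell$, (A1) holds.

Let $y$ be balanced, and let $\pi$ be the distribution of a uniformly chosen coordinate of $y$. The coordinates of $yA$ are independent, and each is zero with probability
$$\frac1p\sum_{c\in\mathbb F_p}\hat\pi(c)^\ell\le\frac1p+\frac\varepsilon3 .$$
By Hoeffding's inequality,
$$\Pr\Big[\,|yA|\le\Big(1-\frac1p-\frac{2\varepsilon}3\Big)N\Big]\le\exp(-2\varepsilon^2N/9).$$
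There are at most $p^t\le\exp(\varepsilon^2N/9)$ vectors $y$. So with probability tending to one, this event occurs for no balanced $y$.

Call a column *crowded* if one of its indices is also drawn for at least $d$ other columns. By Markov's inequality, a given column is crowded with probability at most $\ell^2N/(td)$. Since $N/t$ is bounded, a constant $d$ makes this at most $\varepsilon/9$. Then, with probability at least $2/3$, at most $\varepsilon N/3$ columns are crowded.

Fix an outcome with both good properties, and replace the crowded columns by zero. This preserves (A1) and gives (A2). It lowers each $|yA|$ by at most $\varepsilon N/3$, which gives (A3). Item 1 of the lemma is (A2).

*(2. The right-hand side.)* Call $y$ *short* if $|y|<t/3$. For $|S|\le W$, let $Y_S$ be the set of short $y$ such that $yA$ vanishes outside $S$.

We claim that $Y_S$ is a subspace. If $y,y'\in Y_S$, then $y+y'$ is not balanced, by (A3). So some value fills more than $2t/3$ of its coordinates. More than $t/3$ of its coordinates are zero, so that value is zero, and $y+y'$ is short. Closure under addition suffices over a prime field.

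A uniformly random element of $Y_\emptyset$ is non-zero with probability $1-1/p$ in each coordinate on which $Y_\emptyset$ does not vanish identically. All its elements are short, so $Y_\emptyset$ vanishes identically on some coordinate $i^*$. Let $b$ be the unit vector $\delta_{i^*}$. By (A1), every vector $Az$ has coordinate sum zero, so $Az=b$ is unsolvable.

*(3. The vectors $z_S$.)* Let $R$ be the row space of $A$, and let $R_S$ be the subspace of its vectors that vanish outside $S$.

Every vector of $R_S$ equals $yA$ for some $y\in Y_S$. Indeed, any $y$ that represents it is unbalanced, by (A3). Subtracting a constant vector makes $y$ short, and leaves $yA$ unchanged by (A1).

Two representatives in $Y_S$ of the same vector differ by an element of $Y_\emptyset$, which vanishes at $i^*$. Hence $yA\mapsto yb$, for $y\in Y_S$, is a well-defined linear form on $R_S$. Extending it to $\mathbb F_p^N$ gives a vector $z_S$ with
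$$yAz_S=yb\qquad\text{for all }y\in Y_S .$$

If $J_i\subseteq S$, then $\delta_i\in Y_S$, because $t>3$. This gives item 2.

If $S\subseteq S'$, then $Y_S\subseteq Y_{S'}$, so $z_{S'}-z_S$ is orthogonal to $R_S$. The orthogonal complement of an intersection is the sum of the orthogonal complements, so
$$R_S^\perp=\ker A+\{w\mid w\text{ vanishes on }S\}.$$
This gives item 3. ∎

## List of Symbols and Abbreviations

| Symbol | Meaning |
|---|---|
| SOLP, SC | Social Logic Programming, social condition |
| $Ag$, $Sk$ | The $n$ agents other than the organizer, and the $m$ skills |
| $C(n,m,h)$ | The collection of Table 1 |
| $\mathrm{cost}(n,m,h)$ | The least size of an anonymous one-to-one translation of $C(n,m,h)$ |
| $E_b$ | The table that encodes $Az=b$ |
| $G_{(\Delta)}$ | The pointwise stabilizer of $\Delta$ in $G$ |
| $\Gamma$ | $\mathrm{Alt}(Ag)\times\mathrm{Alt}(Sk)$ |
| $\langle g,g'\rangle$ | The element acting as $g$ on agents and as $g'$ on skills |
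| $J_i$ | The set of unknowns that occur in equation $i$ |
| $sp(o)$ | The support of a node or link $o$ |
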